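# Sparse Legendre expansions, the price of being a copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate copula density is often approximated or estimated by selecting a few terms of its Legendre expansion. The result has uniform marginals, but it may be negative. This paper determines how many terms are needed if the expansion has to be a genuine copula. For a fixed tolerance in $L_2$ and a fixed bound on some $L_s$-norm, $s>2$, a genuine copula with $\exp(O(\sqrt k))$ terms always matches the best $k$-term expansion. This order is sharp: there are densities between $1/2$ and $3/2$ for which $k$ terms capture almost all dependence, while genuine copulas with $\exp(c\sqrt k)$ terms capture almost none. For bounded densities, a model error of order $k^{-\alpha}$ remains polynomial under the positivity constraint if $\alpha>1/2$, and may become logarithmic if $\alpha<1/2$. If the selected terms have degree at most $m$, nearly $m^2$ terms may be needed to retain a polynomially small error. As a consequence, there are sequences of copulas along which selection attains an almost parametric rate, while every nonnegative estimator made of polynomially many products of univariate functions converges at best logarithmically.

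*Keywords and phrases:* copula, contamination family, Legendre polynomials, model selection, positivity, nonlinear approximation, Riesz product.

*2020 Mathematics Subject Classification:* 62H05, 62G07, 41A29, 42C10

## 1 Introduction

The correlations between Legendre polynomials of two uniform variables describe dependence far beyond linear correlation. Kallenberg (2008a, 2008b) built a modeling strategy on them. Products of Legendre polynomials are added to a starting copula density, giving a contamination family, and the data select the few products that matter. The aim is a copula model with the flexibility of a nonparametric method and the size of a parametric one. For later work with these coefficients see Ngounou Bakam and Pommeret (2020) and McNeil et al. (2025).

A selected expansion has uniform marginals, but it need not be nonnegative. For instance, the four-term fit to insurance data in Kallenberg (2008b, formula (5.1)) is about $-0.22$ at $(0.3,1)$. The difficulty is well known. Amblard et al. (2013) study admissible coefficients for several bases. Koudou et al. (2026, Section 2.5) meet it for truncated Lancaster expansions, and propose either taking the positive part or checking a sufficient condition. Other constructions, such as the Bernstein copula of Sancetta and Satchell (2004), secure positivity by mixing product densities. In approximation theory the cost of positivity has been studied in terms of the degree, see e.g. Hu et al. (1996).

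In model selection, however, the size of a model is its number of terms. Suppose that $k$ terms describe a copula well. Is there a genuine copula, with not many more terms, that does about as well? We know of no earlier bounds for this question.

We show that the answer is no, and determine the price. At a fixed tolerance, and for densities bounded in $L_s$ for some $s>2$, the logarithm of the required number of terms is of exact order $\sqrt k$ in the worst case. The lower bound also holds for mixtures of product densities with arbitrary components. Its source is the combination of positivity and uniform marginals, which forces conditional expectations of bounded functions to be bounded on both sides.

These examples use very high degrees, as they must. We therefore also consider selection among the $m^2$ terms of degree at most $m$. There, positivity may undo nearly all the savings of selection, and replacing the Legendre polynomials by other univariate functions does not give a short expansion either. All lower bounds are worst-case results. They do not say that the classical parametric copulas are hard to approximate.

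Several tools come from elsewhere. Riesz products, real and imaginary, are classical (Zygmund (1959), Chapter V). The logarithmic estimate behind Lemma 3.2 goes back to Méla (1982), and Lemma 3.3 uses the argument of Chang's (2002) lemma. Passing between Legendre and Fourier coefficients is a form of transplantation (Askey and Wainger (1966)). The upper bound uses polynomial approximation of a truncation as in Gowers (2010), a variant of the rounding of Altschuler et al. (2017), and sampling of terms as in Bruck and Smolensky (1992). Testing positivity against the low-order part of a density, as in Section 4, is akin to the pseudo-calibration of Barak et al. (2019).

Section 2 sets up the notation and links Legendre series to Fourier series. Section 3 gives the matching bounds and the change of behavior at the rate $k^{-1/2}$. Section 4 treats bounded degree and arbitrary univariate functions. The consequences for estimation are drawn in Section 5.

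## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure, and $(g\otimes h)(u,v)=g(u)h(v)$. Positive constants $c,C$ may change from line to line.

### 2.1 Signed expansions, genuine copulas

Let $b_0=1$, $b_1(u)=\sqrt3(2u-1),\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Denote by $\mathcal S_k$ the set of *signed expansions*

$$p=1+\sum_{j=1}^k\theta_j\,b_{r_j}\otimes b_{s_j},\qquad r_j,s_j\ge1,\quad\theta_j\in\mathbb R .$$

The degree of $p$ is the largest index that occurs. The nonnegative members of $\mathcal S_N$ are copula densities and form the set $\mathcal C_N$. For a copula density $f\in L_2$ we compare the model errors

$$\sigma_k(f)=\inf_{p\in\mathcal S_k}\|f-p\|,\qquad \sigma_N^+(f)=\inf_{q\in\mathcal C_N}\|f-q\| .$$

The first infimum is attained by keeping the $k$ coefficients $c_{rs}=\langle f,b_r\otimes b_s\rangle$, $r,s\geq 1$, that are largest in absolute value.

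A function has *rank* at most $N$ if it is a sum of $N$ products $g\otimes h$ with $g,h\in L_2$. The copula densities that are mixtures of at most $N$ product densities form the set $\mathcal M_N$.

The orthogonal projection that deletes all terms with $r=0$ or $s=0$ is

$$\Pi F=F-\int F\,du-\int F\,dv+\iint F\,du\,dv .$$

It satisfies $\|\Pi F\|_\infty\le4\|F\|_\infty$. Finally, $|F|_\tau$ is the $\ell_\tau$-norm of the coefficients of $F$. These are Legendre coefficients on $[0,1]$ and $[0,1]^2$, and Fourier coefficients on $\mathbb T$ and $\mathbb T^2$.

### 2.2 Legendre series, Fourier series

We identify $u,v$ with the angles $x,y\in[0,\pi]$ given by $2u-1=\cos x$ and $2v-1=\cos y$. The measure $du$ becomes $\frac12\sin x\,dx$. Functions with compact support in $(0,\pi)$ are extended by zero to $\mathbb T$.

**Lemma 2.1** *There are uniformly bounded functions $\beta_r\in\operatorname{span}(b_{r-1},b_{r+1})$, $r\ge1$, with the following property. Let $\psi$ be smooth with compact support in $(0,\pi)$ and let $j\ge2$. Then, for some $K$ and all $r$ and $\lambda\in\mathbb Z$, each of the following is at most $K(1+|r-|\lambda||)^{-j}$ in absolute value:*

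*(a) the $r$th Legendre coefficient of $\psi e^{i\lambda x}$;*

*(b) the $\lambda$th Fourier coefficient of $\psi b_r$;*

*(c) the coefficient $a_{r\lambda}$ in a uniformly convergent expansion $\psi e^{i\lambda x}=\sum_{r\geq1} a_{r\lambda}\beta_r$.*

*If $\psi$ vanishes outside $[\delta,\pi-\delta]$, $\delta<1/10$, and its derivatives of order $l\le2j$ are $O(\delta^{-l})$, then we can take $K=\delta^{-C}$.*

**Proof.** Write $b_r=\sqrt{2r+1}\,P_r(\cos x)$. Let $e_r=(\frac12\sin x)^{1/2}b_r$ for $r\ge0$. For $r\geq1$ let $\tilde e_r$ be $(\sin x)^{3/2}P_r'(\cos x)$, normalized in $L_2((0,\pi),dx)$. Both systems are uniformly bounded orthonormal bases. Their $r$th members are eigenfunctions of $H=-d^2/dx^2+V$ with eigenvalue $(r+\frac12)^2$, where $V=-1/(4\sin^2x)$ and $V=3/(4\sin^2x)$, respectively; see Szegő (1959), (4.24.2) and Theorem 7.32.2.

Put $\beta_r=(\sin x)^{1/2}\tilde e_r$. It lies in the stated span, because $(1-t^2)P_r'(t)$ is a multiple of $P_{r-1}(t)-P_{r+1}(t)$.

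For (c), expand $(\sin x)^{-1/2}\psi e^{i\lambda x}$ in the basis $\tilde e_r$. All three quantities are then integrals of $\tilde\psi e^{\pm i\lambda x}$ against $e_r$ or $\tilde e_r$, where $\tilde\psi$ is a constant multiple of $(\sin x)^{\pm1/2}\psi$. We have

$$(H-\lambda^2)(\tilde\psi e^{i\lambda x})=(-\tilde\psi''-2i\lambda\tilde\psi'+V\tilde\psi)e^{i\lambda x}.$$

Applying this $j$ times and integrating by parts bounds each integral by $K(1+|\lambda|)^j\,|(r+\frac12)^2-\lambda^2|^{-j}$. Moreover,

$$|(r+\tfrac12)^2-\lambda^2|\ge\tfrac18(1+|r-|\lambda||)(1+|\lambda|).$$

This gives the bounds, and with them the uniform convergence in (c). The constant is polynomial in the suprema of finitely many derivatives of $\tilde\psi$ and $V$ on the support of $\psi$, which proves the last statement. ■

Next we embed the circle into the unit interval. Fix a smooth $\chi_0\ge0$ with compact support in $(0,\pi)$, symmetric about $\pi/2$ and positive on $[\pi/6,5\pi/6]$. Define

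$$\chi(x)=\chi_0(x)\Big\{\frac{\pi\sin x}{3}\sum_{l=0}^2\chi_0^2\Big(x+\frac{2\pi l}3\Big)\Big\}^{-1/2},\qquad (JF)(u)=\chi(x)F(3x).$$

Let $J_{r\lambda}$ be the $r$th Legendre coefficient of $Je^{i\lambda z}$. Let $J_R$ be the operator obtained by retaining only the entries with $|r-3|\lambda||\le R$.

**Lemma 2.2** *(a) $J$ is an isometry from $L_2(\mathbb T)$ into $L_2[0,1]$. Both $J$ and its adjoint $J^*$ preserve nonnegativity and are bounded in the supremum norm.*

*(b) For $1\le\tau\le2$ we have $|JF|_\tau\le C|F|_\tau$ and $|J^*G|_\tau\le C|G|_\tau$. For every $j$, the operator norm of $J-J_R$ on $L_2$ is $O(R^{-j})$.*

*(c) If $F(\pi-z)=-F(z)$, then $\int JF\,du=0$.*

**Proof.** The three translates of $\frac12\chi^2\sin x$ by multiples of $2\pi/3$ add up to $3/(2\pi)$, so $J$ is an isometry. The rest of (a) follows from

$$J^*G(z)=\frac\pi3\sum_{x:\,3x=z \bmod 2\pi}\chi(x)\sin x\;G(x).$$

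Lemma 2.1(a) gives $|J_{r\lambda}|\le C_j(1+|r-3|\lambda||)^{-j}$ for every $j$. Bounding the row and column sums of this matrix gives (b). For (c), substitute $\pi-x$ for $x$. ■

On functions of two variables, $J$ and $J_R$ act in each variable. Parts (a) and (b) remain valid, and $J$ and $J^*$ do not increase the rank.

## 3 Number of terms, model error

### 3.1 Lower bound

The norm $\|f-1\|$ is the error made by ignoring the dependence altogether. In the following theorem $k$ signed terms remove nearly all of this error, and genuine copulas of far larger size remove nearly none of it.

**Theorem 3.1** *For every $\eta\in(0,1)$ there are positive constants $\varepsilon_0,c,k_0$ such that for every $k\ge k_0$ there is a copula density $f$ with $\frac12\le f\le\frac32$, $\|f-1\|\ge\varepsilon_0$ and*

$$\sigma_k(f)\le\eta\|f-1\|,\tag{3.1}$$

$$\|f-q\|\ge(1-\eta)\|f-1\|\quad\text{for all }q\in\mathcal C_N,\ N\le\exp(c\sqrt k).\tag{3.2}$$

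*The same holds, with another $f$, when $\mathcal C_N$ is replaced by $\mathcal M_N$.*

Two lemmas prepare the proof. Let $g_j=J\cos(3^jz)$, $j\ge1$. By Lemma 2.2 these functions are orthogonal and have mean zero. We repeatedly use that the sums $\sum_jS_j3^j$ with $S_j\in\{-1,0,1\}$ are all different.

**Lemma 3.2** *For all $\kappa\ge1$ and $q\in\mathcal C_N$,*

$$\Big|\sum_{j=1}^\kappa\langle q,g_j\otimes b_1\rangle\Big|\le C\log(N+2).$$

**Proof.** Let $G(u)=\int q(u,v)b_1(v)\,dv$. As $q(u,\cdot)$ is a probability density, $|G|\le\sqrt3$. Since $G$ has at most $N$ Legendre terms, $|G|_1\le\sqrt{3N}$. Hence $\Gamma=J^*G$ satisfies $\|\Gamma\|_\infty\le C$ and $|\Gamma|_1\le C\sqrt N$. Consider the polynomial

$$Q(t)=\Big\langle\Gamma,\prod_{j=1}^\kappa(1+t\cos3^jz)\Big\rangle=\sum_dQ_dt^d .$$

The sum to be bounded is $Q_1$. For $-1\le t\le1$ the product is a probability density, so $|Q(t)|\le C$. Its frequencies are distinct, so $\sum_d2^d|Q_d|\le|\Gamma|_1$.

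With $D=\lceil\log_2(N+2)\rceil$ we get $\sum_{d>D}|Q_d|\le C$. Thus $\sum_{d\le D}Q_dt^d$ is bounded by a constant on $[-1,1]$. Bernstein's inequality for its derivative at $0$ gives $|Q_1|\le CD$. ■

**Lemma 3.3** *For all $\kappa\ge1$ and $q\in\mathcal M_N$,*

$$\Big|\sum_{j=1}^\kappa\langle q,g_j\otimes g_j\rangle\Big|\le C\log(N+2).$$

**Proof.** By $e^{s\cos z}\le\cosh s+\sinh s\cos z$, the mean of $\exp(\sum s_j\cos3^jz)$ over $\mathbb T$ is at most $\prod\cosh s_j$. Using $e^{\chi a}\le1+e^{\|\chi\|_\infty a}$, we obtain for $t\in\mathbb R^\kappa$

$$\int\exp\Big(\sum t_jg_j\Big)du\le5\exp(C\|t\|^2).$$

Write $q=\sum_lw_l\,h_l\otimes h_l'$ with positive weights and probability densities $h_l,h_l'$. Uniformity of the marginals implies $h_l,h_l'\le1/w_l$. Let $\mu_l=(\langle h_l,g_j\rangle)_{j\le\kappa}$ and define $\mu_l'$ likewise. Jensen's inequality gives $t\cdot\mu_l\le\log(5/w_l)+C\|t\|^2$ for every $t$. Hence $\|\mu_l\|^2\le C\log(5/w_l)$, and the same holds for $\mu_l'$. The sum in the lemma equals $\sum_lw_l\,\mu_l\cdot\mu_l'$, whose absolute value is at most $C\sum_lw_l\log(5/w_l)\le C\log(5N)$. ■

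**Proof of Theorem 3.1.** Let $\zeta_j=\cos3^jz$ in the case of $\mathcal C_N$, and $\zeta_j=\cos(3^jz)\cos(3^jz')$ in the case of $\mathcal M_N$. For $0<\varepsilon\le1$ put

$$h=\operatorname{Im}\prod_{j=1}^\kappa\Big(1+\frac{i\varepsilon}{\sqrt\kappa}\zeta_j\Big)=h_1+h_2,\qquad h_1=\frac\varepsilon{\sqrt\kappa}\sum_{j=1}^\kappa\zeta_j .$$

Then $|h|\le e^{1/2}$. The products of the $\zeta_j$ over different index sets are orthogonal, and $h_2$ contains only products of three or more factors. Therefore

$$h_1\perp h_2,\qquad\varepsilon/2\le\|h_1\|\le\varepsilon,\qquad\|h_2\|\le\varepsilon^3 .$$

Define $f=1+c_0(Jh)\otimes b_1$ in the first case and $f=1+c_0Jh$ in the second. For a small absolute constant $c_0$ we have $\frac12\le f\le\frac32$. By Lemma 2.2, $f$ is a copula density and $\|f-1\|\ge c_0\varepsilon/2$.

Replace $Jh$ by $J_Rh_1$ and apply $\Pi$. This leaves at most $\kappa(2R+1)^2$ terms. With $\kappa=\lfloor k/(2R+1)^2\rfloor$ it follows that

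$$\sigma_k(f)\le C(\varepsilon^2+R^{-1})\|f-1\| .$$

For (3.2) we may assume $\|q-1\|\le1$, since $\|f-1\|\le\frac12$. Lemma 3.2 or Lemma 3.3 gives

$$\langle f-1,q-1\rangle\le C\varepsilon\kappa^{-1/2}\log(N+2)+C\varepsilon^3,$$

and hence

$$\|f-q\|^2\ge\|f-1\|^2\Big\{1-\frac{C\log(N+2)}{\varepsilon\sqrt\kappa}-C\varepsilon\Big\}.$$

Choose $\varepsilon$ small and $R$ large, depending on $\eta$, and then $c$ small and $k_0$ large. ■

**Remark 3.1** A Gaussian start does not help. Let $q$ be a copula density consisting of a Gaussian copula density with any correlation $\rho$, plus $N$ Legendre terms. In Lemma 3.2 the start adds to $G$ the function

$$G_0(u)=\sqrt3\,\big\{2\Phi\big(\rho\Phi^{-1}(u)/\sqrt{2-\rho^2}\big)-1\big\},$$

where $\Phi$ is the standard normal distribution function. Both $J^*G_0$ and its derivative are bounded uniformly in $\rho$, so $|J^*G_0|_1\le C$. Lemma 3.2 and (3.2) therefore hold for these $q$ as well.

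### 3.2 Upper bound

The order $\sqrt k$ in Theorem 3.1 cannot be improved, however large the degrees of the selected terms are.

**Theorem 3.4** *Let $s>2$, $A\ge1$ and $\delta>0$. There is a constant $K$ such that every copula density with $\|f\|_s\le A$ satisfies*

$$\sigma_N^+(f)\le\sigma_k(f)+\delta\quad\text{for all }k\ge1\text{ and }N\ge\exp(K\sqrt k).$$

Legendre polynomials are not uniformly bounded, and a product of two of them has many terms. We therefore repair positivity among trigonometric polynomials and convert back afterwards.

Until the proof of Theorem 3.4, let $f\le A$ be a copula density, let $0<\delta<1/10$, and let $C$ depend on $A$. A trigonometric polynomial is a real one in the angles $(x,y)$, and $\|F\|_W$ is the sum of the absolute values of its Fourier coefficients.

Take a smooth $\psi$ with $0\le\psi\le1$, equal to $0$ outside $[\delta,\pi-\delta]$ and to $1$ on $[2\delta,\pi-2\delta]$, with $l$th derivative $O(\delta^{-l})$. Define

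$$LF=\psi F+(1-\psi)\frac{\int(1-\psi)F\,du}{\int(1-\psi)\,du},$$

and let $L$ act in both variables on the square. This operator is self-adjoint and preserves constants and nonnegativity. So it maps copula densities to copula densities and contracts $L_2$ and $L_\infty$. As $Lf=f$ outside a set of measure $O(\delta^2)$,

$$\|Lf-f\|\le C\delta.\tag{3.3}$$

**Lemma 3.5** *(a) We have $\|L(b_r\otimes b_s)\|_\infty\le\delta^{-C}$. For $p\in\mathcal S_k$, $k\ge1$, there is a trigonometric polynomial $F$ with at most $(k|p|_1/\delta)^C$ frequencies such that $\|F\|_W\le\delta^{-C}|p|_1$ and $\|F-Lp\|_\infty\le\delta$.*

*(b) Let $q_0$ be a copula density, and let $F$ be a trigonometric polynomial with $N_0$ frequencies and $\|F-q_0\|_\infty\le2\delta$. Then, for some $N\le N_0\{(1+\|F\|_W)/\delta\}^C$,*

$$\sigma_N^+(f)\le(1+12\delta)\|f-q_0\|+C\delta .$$

**Proof.** (a) In one variable, $Lb_r=\psi b_r+a_r(1-\psi)$ with $|a_r|\le C/\delta$. By Lemma 2.1(b), its absolute Fourier coefficients sum to at most $\delta^{-C}$. Those at distance more than $R$ from $\{0,r,-r\}$ sum to at most $\delta^{-C}/R$. Truncate both factors of each term of $Lp$ in this way, with $R=\delta^{-C}|p|_1$.

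(b) Now $Le^{i\lambda x}=\psi e^{i\lambda x}+a_\lambda(1-\psi)$ with $|a_\lambda|\le1$. By Lemma 2.1(c), this function is uniformly within $\delta^{-C}/R$ of a combination of $O(R)$ Legendre polynomials. Take $R=\delta^{-C}(1+\|F\|_W)$, substitute in $LF$, and take real parts. We obtain a function $q_1$ with $O(N_0R^2)$ Legendre terms and $\|q_1-Lq_0\|_\infty\le3\delta$.

Since $\Pi Lq_0=Lq_0-1$, we have $\|\Pi q_1-(Lq_0-1)\|_\infty\le12\delta$. Thus $q=1+\Pi q_1/(1+12\delta)$ is nonnegative and belongs to $\mathcal C_N$. Moreover, $\|q-Lq_0\|\le12\delta(1+\|q_0-1\|)$. Together with (3.3) this gives the claim. ■

The next result shows that the price is governed by the sum of the absolute values of the selected coefficients.

**Proposition 3.6** *Let $p\in\mathcal S_k$ consist of the constant and any $k\ge1$ terms of the Legendre series of $f$. Then $\sigma_N^+(f)\le\|f-p\|+C\delta$ for some $N$ with*

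$$\log N\le K(|p|_1+\log k).$$

*Here $K$ depends only on $A$ and $\delta$. If $\|f-p\|\le\delta$, we can take $K=\delta^{-C}$.*

**Proof.** Put $\sigma=\|f-p\|\le A$, and let $F$ be given by Lemma 3.5(a). By (3.3), $\|F-f\|\le\sigma+C\delta$.

*Step 1: a copula built from $F$.* Let $[t]=\min\{\max(t,0),A\}$, and define

$$F_0=[F],\qquad G_i=1+\Pi F_i,\qquad F_{i+1}=[G_i].$$

The function $G_i$ is the orthogonal projection of $F_i$ on an affine space containing $f$. Truncation does not increase the distance to $f$. Hence

$$\|F_{i+1}-f\|^2\le\|F_i-f\|^2-\|F_i-G_i\|^2 .$$

So there is an $I\le(\sigma/\delta+C)^2$ with $\|F_I-G_I\|\le\delta$. The marginals $m_1(u),m_2(v)$ of $F_I$ then satisfy $\|m_i-1\|\le\delta$. Put

$$F'=\frac{(1-\delta)F_I}{\max(1,m_1)\max(1,m_2)},\qquad d_1=1-\int F'dv,\qquad d_2=1-\int F'du .$$

We have $\|F'-F_I\|\le3A\delta$, $\delta\le d_i\le1$, $\|d_i\|\le4A\delta$ and $\int d_1=\int d_2$. Therefore

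$$q_0=F'+\frac{d_1\otimes d_2}{\int d_1}\tag{3.4}$$

is a copula density. Its last term has norm at most $16A^2\delta$, so $\|f-q_0\|\le\sigma+C\delta$.

*Step 2: polynomial approximation.* Let $\Lambda$ consist of $0$ and all coordinates of frequencies of $F$. Say that a trigonometric polynomial $G$ has *cost* at most $H\ge1$ if $\|G\|_W\le e^H$ and each coordinate of each of its frequencies is a sum of at most $H$ elements of $\Lambda$.

Integration over $u$ or $v$ does not increase the cost, and costs add under multiplication. A linear combination of a bounded number of functions, with coefficients $O(1/\delta)$, adds $O(\log(1/\delta))$ to their largest cost. A polynomial $Q$ of degree $d\geq1$ that is bounded by $C$ on $[-1,1]$ has absolute coefficient sum at most $e^{Cd}$. Hence $Q(G)$ has cost at most $CdH$.

With $B=\max(1,\|F\|_W)$, the function $F/B$ is bounded by $1$ and has cost $1$. Apart from the operations just listed, Step 1 uses

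- the $B$-Lipschitz map $t\mapsto[Bt]$, applied once to $F/B$;
- the $1$-Lipschitz maps $[t]$ and $1/\max(1,t)$, applied $I+2$ times in all, to functions bounded by $C$.

We treat $\int d_1\ge\delta$ as a given number. By Jackson's theorem these maps can be replaced, with uniform error $\epsilon$ on the relevant intervals, by polynomials of degree $O(B/\epsilon)$ and $O(1/\epsilon)$, respectively.

Each iteration multiplies an earlier uniform error by at most $4$, and the passage from $F_I$ to $q_0$ multiplies it by at most $C/\delta$. Take $\epsilon=\delta^24^{-I}/C$. We obtain a trigonometric polynomial $G$ with $\|G-q_0\|_\infty\le\delta$ and cost at most

$$H=B(C/\epsilon)^{I+3}\le K|p|_1 .$$

If $\sigma\le\delta$, then $I\le C$, and $K=\delta^{-C}$ suffices.

*Step 3: discarding terms.* Draw $N_0$ Fourier terms of $G$ independently, with probabilities proportional to their absolute coefficients. Rescale each to have modulus $\|G\|_W$, and let $\tilde G$ be the real part of their average. At each point, Hoeffding's inequality gives

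$$P(|\tilde G-G|>\delta/3)\le2\exp(-cN_0\delta^2e^{-2H}).$$

Measure the distance between two points by the largest difference between their values of $e^{i\lambda x}$ and $e^{i\lambda y}$, $\lambda\in\Lambda$. Both $G$ and $\tilde G$ are $2He^H$-Lipschitz for this distance. There is a net of radius $\delta/(6He^H)$ with at most $(CHe^H/\delta)^{2|\Lambda|}$ points. By a union bound, some realization with

$$N_0\le C|\Lambda|e^{2H}\delta^{-2}\{H+\log(1/\delta)\}$$

satisfies $\|\tilde G-G\|_\infty\le\delta$. Since $\|\tilde G\|_W\le e^H$ and $|\Lambda|\le(k|p|_1/\delta)^C$, Lemma 3.5(b) completes the proof. ■

**Proof of Theorem 3.4.** For bounded $f$, apply Proposition 3.6, with a sufficiently small tolerance, to the best $k$-term expansion. It satisfies $|p|_1\le1+\|f\|\sqrt k$.

In general we may assume $\delta<1$. Choose $A'$, depending on $s,A,\delta$, such that $\|f-\min(f,A')\|\le\delta$. Use (3.4) with $F'=(1-\delta)\min(f,A')$. Now $\delta\le d_i\le1$ and $\|d_i\|\le\|f-F'\|\le(1+A)\delta$. This yields a copula density bounded by $A'+1/\delta$ and within $2(1+A)^2\delta$ of $f$. Apply the bounded case to this density and rescale $\delta$. ■

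### 3.3 Polynomial rate, logarithmic rate

For a fixed density, the effect of the constraint changes abruptly when the signed model error passes the rate $k^{-1/2}$.

**Theorem 3.7** *(a) Let $f$ be a bounded copula density with $\sigma_k(f)=O(k^{-\alpha})$ for some $\alpha>0$. Then $\sigma_N^+(f)=O((\log N)^{-c})$ for some $c>0$. If $\alpha>1/2$, then $\sigma_N^+(f)=O(N^{-c})$ for some $c>0$.*

*(b) Let $0<\alpha<1/2$ and $\beta>2\alpha/(1-2\alpha)$. There is a copula density with $\frac12\le f\le\frac32$ and $\sigma_k(f)=O(k^{-\alpha})$ such that, for some $c>0$,*

$$\sigma_N^+(f)\ge c(\log N)^{-\beta}\quad\text{for all }N\ge2 .$$

**Proof.** (a) Constants may depend on $f$ and $\alpha$. Let $p_k$ be the best $k$-term expansion. For some $k\le\delta^{-C}$ we have $\|f-p_k\|\le\delta$. Proposition 3.6 then gives error $C\delta$ with $\log N\le\delta^{-C}$, which is the first statement.

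If $\alpha>1/2$, the Cauchy–Schwarz inequality on dyadic blocks of the ordered coefficients gives $|f-p_k|_1=O(k^{1/2-\alpha})$. By Lemma 3.5(a), $\|Lf-Lp_k\|_\infty\le\delta$ for some $k\le\delta^{-C}$. Take the trigonometric polynomial $F$ that this lemma assigns to $p_k$, and apply Lemma 3.5(b) with $q_0=Lf$. This gives error $C\delta$ with $N\le\delta^{-C}$.

(b) Define $\alpha'\in(\alpha,1/2)$ by $\beta=2\alpha'/(1-2\alpha')$. Put $a_j=j^{-\alpha'-1/2}$ and

$$h=\operatorname{Im}\prod_{j=1}^\infty(1+ia_j\cos3^jz),\qquad f=1+c_0(Jh)\otimes b_1 .$$

Since $\sum a_j^2<\infty$, the partial products are uniformly bounded and converge in $L_2$. For small $c_0$, $f$ is a copula density with the stated bounds.

With $\tau=1/(\alpha+\frac12)\in(1,2)$ we have $|h|_\tau^\tau\le\prod(1+2a_j^\tau)<\infty$. By Lemma 2.2, $|f|_\tau<\infty$. The $j$th largest absolute coefficient of $f$ is therefore $O(j^{-1/\tau})$, which gives $\sigma_k(f)=O(k^{-\alpha})$.

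On the other hand, $\langle f,g_j\otimes b_1\rangle=c_0a_j/2$ and $\|\sum_{j\le\kappa}g_j\|\le\sqrt\kappa$. For $q\in\mathcal C_N$, Lemma 3.2 yields

$$\sqrt\kappa\,\|f-q\|\ge c\kappa^{1/2-\alpha'}-C\log(N+2).$$

Take for $\kappa$ a large multiple of $(\log N)^{2/(1-2\alpha')}$, rounded upwards. ■

## 4 Bounded degree, arbitrary functions

In practice one selects among the $m^2$ terms of degree at most $m$. The next theorem shows that positivity may require nearly that many terms. It also covers expansions in arbitrary univariate functions. No restriction is placed on the degree of the competitor $q$.

**Theorem 4.1** *For every $\eta\in(0,\frac12]$ there is a $c>0$ with the following property. Let $\gamma\in(0,\frac12]$ and $D=\lceil5/\gamma\rceil$. For all $m\ge m_0(\eta,\gamma)$ there is a copula density $f$ with $\frac12\le f\le\frac32$ such that*

*(a) $\|f-p\|\le m^{-c}$ for a signed expansion $p$ with at most $m^\gamma$ terms and degree at most $m$;*

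*(b) $\|f-q\|\ge(\log m)^{-D}$ for every $q\in\mathcal C_N$ with $N\le m^{2-\eta}$;*

*(c) $\|f-q\|\ge(\log m)^{-D}$ for every nonnegative $q$ of rank at most $m^{1-\eta}$.*

The construction is random. Put

$$\kappa=\lfloor m^{\gamma/2}\rfloor,\qquad M=\lfloor m/7\rfloor,\qquad T^2=\frac\eta8\log m,\qquad t=\frac T{\sqrt\kappa},$$

and take $m$ so large that $T\ge4$ and $t\le1$. For $j\le\kappa$, let $\xi_j,\xi_j'$ be uniform on $\{M+1,\dots,2M\}$ and let $\phi_j$ be uniform on $\mathbb T$, all independent. On $\mathbb T^2$ define

$$\zeta_j=\cos(\xi_jz+\xi_j'z'+\phi_j),\qquad Z=\kappa^{-1/2}\sum_j\zeta_j,\qquad\nu=\prod_j(1-t\zeta_j)\ge0 .$$

Let $p_0=1+4T^{-1}JZ$, and let $g$ be $p_0-1$ truncated to $[-\frac18,\frac18]$.

Writing $|S|$ for the number of nonzero coordinates of $S$, we have

$$\nu=\sum_{S\in\{-1,0,1\}^\kappa}(-t/2)^{|S|}\,e^{iS\cdot\phi}\,e^{i(S\cdot\xi)z+i(S\cdot\xi')z'}=\nu_1+\nu_2,$$

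where $\nu_1$ collects the terms with $|S|\le D$. Let $\|\nu_2\|_{(4)}$ be the $\ell_4$-norm of the singular values of the matrix of Fourier coefficients of $\nu_2$.

The nonnegative function $J\nu$ detects that $p_0$ is negative somewhere. The following lemma shows that $\nu_1$ has moderate norm, and that $\nu_2$ is too widely spread to correlate with a short expansion.

**Lemma 4.2** *There is a $c\in(0,\frac12)$, depending only on $\eta$, such that for all large $m$ some realization satisfies*

$$\langle J\nu,p_0\rangle\le-\tfrac12,\tag{4.1}$$

$$\|\nu_1\|\le4T^D,\qquad\|p_0-1-g\|\le Cm^{-2c},\tag{4.2}$$

$$|\nu_2|_4^4\le Cm^{-2+\eta/2},\qquad\|\nu_2\|_{(4)}^4\le Cm^{-1+\eta/2}.\tag{4.3}$$

**Proof.** We have $\langle J\nu,p_0\rangle=\langle\nu,J^*1\rangle+4T^{-1}\langle\nu Z,1\rangle$. At a fixed point of $\mathbb T^2$ the arguments of the $\zeta_j$ are independent and uniform. So $E\nu=1$ and $E\nu Z=-T/2$, and

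$$E\langle J\nu,p_0\rangle=\langle J1,1\rangle-2\le-1 .$$

For a nonzero integer vector $S$, the variables $S\cdot\xi$ and $S\cdot\xi'$ are independent, and each takes any given value with probability at most $1/M$. Hence, for a trigonometric polynomial $F$ on $\mathbb T^\kappa$ and $w\in L_2(\mathbb T^2)$,

$$\operatorname{var}\langle F(\xi z+\xi'z'+\phi),w\rangle=\sum_{S\ne0}|\hat F(S)|^2\,E|\hat w(S\cdot\xi,S\cdot\xi')|^2\le M^{-2}\|F\|^2\|w\|^2 .$$

Apply this to $\nu$ and $\nu Z$, using $E\nu^2\le e^{T^2/2}$ and $Z^2\le\kappa$. The variance of $\langle J\nu,p_0\rangle$ is at most $C\kappa e^{T^2/2}M^{-2}$, which tends to $0$. Thus (4.1) holds with probability tending to one.

Next,

$$E\|\nu_1\|^2=\sum_{d\le D}\binom\kappa d\Big(\frac{t^2}2\Big)^d\le2T^{2D}.$$

At each point, $p_0-1$ is a sum of $\kappa$ independent centered variables bounded by $C/(T\sqrt\kappa)$. Hoeffding's inequality gives $E\|p_0-1-g\|^2\le Ce^{-c'T^2}\le Cm^{-4c}$, where $c'$ is absolute and $c$ depends only on $\eta$.

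Let $(V_{ab})$ be the Fourier coefficients of $\nu_2$. Then

$$|\nu_2|_4^4=\sum_{a,b}|V_{ab}|^4,\qquad\|\nu_2\|_{(4)}^4=\sum_{a,a',b,b'}V_{ab}\overline{V_{a'b}}V_{a'b'}\overline{V_{ab'}} .$$

Expand each expression as a sum over quadruples $S^1,\dots,S^4$. After averaging over $\phi$, only those with $S^1-S^2+S^3-S^4=0$ remain. Their total absolute weight is at most

$$\{E(1+t\cos\phi_1)^4\}^\kappa=(1+3t^2+3t^4/8)^\kappa\le e^{4T^2}=m^{\eta/2}.$$

Quadruples with four equal members contribute at most $\sum_{d>D}\{T^4/(8\kappa)\}^d$, which is at most $m^{-2}$ for large $m$.

Consider any other remaining quadruple. It has $S^1\ne S^2$ or $S^1\ne S^4$. It enters the first expression only if the four values $S^i\cdot\xi$ agree and the four values $S^i\cdot\xi'$ agree, which has probability at most $M^{-2}$. It enters the second only if $S^1\cdot\xi=S^4\cdot\xi$ and $S^1\cdot\xi'=S^2\cdot\xi'$, which has probability at most $M^{-1}$. So the bounds (4.3) hold in expectation.

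By Markov's inequality, with probability at least $1/5$ none of the four nonnegative variables just considered exceeds five times its expectation. For large $m$ this event intersects the event (4.1). ■

**Proof of Theorem 4.1.** Fix a realization from Lemma 4.2 and put $f=1+\Pi g$. This is a copula density between $\frac12$ and $\frac32$.

Let $R=\lfloor m^{\gamma/5}\rfloor$ and $p=1+4T^{-1}J_RZ$. For large $m$, the expansion $p$ has at most $\kappa(2R+1)^2\le m^\gamma$ terms, with indices between $3M-R\ge1$ and $6M+R\le m$. Lemma 2.2(b), with $j$ large, gives $\|p-p_0\|\le1/m$. Since $\Pi(p-1)=p-1$,

$$\|f-p\|\le\|g-(p-1)\|\le Cm^{-2c}+m^{-1}\le m^{-c}.$$

This proves (a), and also $\|f-p_0\|\le2m^{-c}$.

Let $q\ge0$, where we may assume $\|f-q\|\le1$. As $\langle J\nu,q\rangle\ge0$, (4.1) and (4.2) imply

$$\tfrac12\le\langle\nu,J^*(q-p_0)\rangle\le4T^D\|q-p_0\|+|\langle\nu_2,J^*(q-p_0)\rangle| .\tag{4.4}$$

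In case (b) we have $|q|_{4/3}\le(N+1)^{1/4}\|q\|$ and $|p_0|_{4/3}\le|p_0|_1\le C\sqrt\kappa$. By Hölder's inequality, Lemma 2.2(b) and (4.3), the last term of (4.4) is at most

$$C|\nu_2|_4\{(N+1)^{1/4}+\sqrt\kappa\}=O(m^{-\eta/8}).$$

In case (c), $J^*(q-p_0)$ has bounded norm and rank at most $m^{1-\eta}+2\kappa+1$. By Hölder's inequality for singular values, the same term is at most

$$C\|\nu_2\|_{(4)}(m^{1-\eta}+2\kappa+1)^{1/4}=O(m^{-\eta/8}).$$

In both cases, for large $m$,

$$\|f-q\|\ge T^{-D}/16-2m^{-c}\ge(\log m)^{-D}.\qquad■$$

The exponents $2$ and $1$ in (b) and (c) are the best possible. To see this, take $R$ of order $m^{1+\eta}$ in the following standard smoothing bound. The error is then again a negative power of $m$.

**Proposition 4.3** *Let $f\in L_2$ be a copula density, let $p$ be a signed expansion of degree at most $m$, and let $R\ge m$ be an integer. There is a $q\in\mathcal C_{R^2}$ of rank at most $R+1$ with*

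$$\|f-q\|\le2\|f-p\|+C(m/R)^2\|f\| .$$

**Proof.** Let $l=\lfloor R/3\rfloor+1$. Let $w$ be the probability density on $[-1,1]$ with $w(\cos x)$ proportional to $\{\sin(lx/2)/\sin(x/2)\}^6$. It is a polynomial of degree at most $R$, and $\int(1-t)w(t)\,dt\le CR^{-2}$. The numbers $\rho_r=\int P_rw$ vanish for $r>R$ and satisfy $\rho_0=1$ and $|\rho_r|\le1$. As $|P_r'|\le r^2$ on $[-1,1]$, also $1-\rho_r\le Cr^2/R^2$.

The addition formula for Legendre polynomials gives

$$\sum_r\rho_rb_r(u)b_r(v)=\frac2\pi\int_0^\pi w(\cos x\cos y+\sin x\sin y\cos\phi)\,d\phi\ge0 .$$

Applying this kernel to $f$ in both variables shows that $q=1+\sum_{r,s\ge1}\rho_r\rho_sc_{rs}\,b_r\otimes b_s$ is nonnegative. The bound follows by treating $\max(r,s)\le m$ and $\max(r,s)>m$ separately. ■

## 5 Application

Let $(U_1,V_1),\dots,(U_n,V_n)$ be independent observations from a copula density, so that the marginals are known. With the uniform start, the estimator of Kallenberg (2008b) is

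$$\hat f=1+\sum_{r,s=1}^{m_n}\hat c_{rs}\,1\{\hat c_{rs}^2\ge\Delta_n\}\,b_r\otimes b_s,\qquad\hat c_{rs}=\frac1n\sum_{i=1}^nb_r(U_i)b_s(V_i),$$

where $\Delta_n=n^{-1}\log n\log m_n$. We allow $m_n$ to be any power of $n$, which goes beyond the range treated there.

**Theorem 5.1** *For all $B,\tau>0$ there are constants $B',C$ and copula densities $\frac12\le f_n\le\frac32$ such that, with $m_n=\lceil n^{B'}\rceil$, the following hold.*

*(a) With probability tending to one under $f_n$, the estimator $\hat f$ selects at most $n^\tau$ terms and $\|\hat f-f_n\|^2\le n^{-1+\tau}$.*

*(b) For large $n$, every nonnegative $q$ of rank at most $n^B$ has $\|q-f_n\|^2\ge(\log n)^{-C}$.*

**Proof.** We may assume $\tau\le1$. Let $c$ belong to $\eta=\frac12$ in Theorem 4.1. Put $B'=\max(2B,1/c,1)$ and $\gamma=\tau/(2B')$. The theorem, with $m=m_n$, provides $f_n$ satisfying (b). It also provides $p$ with at most $2n^{\tau/2}$ terms, degree at most $m_n$ and $\|f_n-p\|\le1/n$.

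Since the $e_r$ are uniformly bounded, all products $b_r\otimes b_s$ are dominated by

$$Y=C\{u(1-u)v(1-v)\}^{-1/4}.$$

Under $f_n$ this envelope has a bounded moment of order $7/2$. With probability $1-O(n^{-1/6})$ no observation has $Y>n^{1/3}$. Restricting to $Y\le n^{1/3}$ changes each expectation $c_{rs}$ by $O(n^{-5/6})$. The restricted variables have variance at most $3/2$. Bernstein's exponential inequality and a union bound now show that, with probability tending to one,

$$\max_{r,s\le m_n}|\hat c_{rs}-c_{rs}|\le\sqrt{\Delta_n}/2 .$$

On this event, for large $n$, no term outside $p$ is selected, because such terms have $|c_{rs}|\le1/n$. Each term of $p$ contributes at most $9\Delta_n/4$ to the squared error, whether it is selected or not. Hence $\|\hat f-f_n\|^2\le5n^{\tau/2}\Delta_n+n^{-2}$, which proves (a). ■

Part (b) holds for every outcome of an estimator, even if its univariate functions are chosen from the data. It covers kernel estimators with a nonnegative product kernel. It also covers Bernstein, checkerboard and tensor spline copulas of polynomial size, and contamination families of polynomial size with uniform start that are fitted under the positivity constraint.

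**Remark 5.1** The obstruction lies in the form of the model. The copula densities in $L_2$ form a closed convex set. Projecting $\hat f$ onto it, in the spirit of Gajek (1986), gives a genuine copula that is determined by the same selected coefficients and is at least as accurate. By Theorem 5.1, this projection cannot in general be a sum of polynomially many products. Selecting first and correcting nonlinearly afterwards thus costs nothing in $L_2$, whereas imposing positivity within the selected family may turn an almost parametric rate into a logarithmic one.

**Remark 5.2** We have not determined the best exponents in Theorem 3.7, nor whether a polynomial rate survives at $\alpha=1/2$. It also remains open how the required rank grows with $k$ at a fixed tolerance, when arbitrary signed univariate functions are allowed. Theorem 3.4 bounds it by $\exp(O(\sqrt k))$.
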